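# Finding and counting biclusters by alternating random projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bicluster of a matrix of symbols is a submatrix whose rows are identical. We ask how many maximal biclusters a matrix can have if none has area greater than $A$, and how well random projections can find them. Over a fixed alphabet and for large $A$, the maximum number lies between $6^{\sqrt A}$ and $O(A\,34^{\sqrt A})$. In particular the complement of the identity matrix, which is extremal for a given size, is not extremal for a given area. For biclusters with shorter side $w$, the maximum is $((e^2+o(1))\,x\ln x)^w$, provided that $x=A/w^2$ and $w/\ln x$ tend to infinity. We also show that projections with $j$ rounds of uniform sampling find a largest bicluster with optimal worst-case probability $\exp(-\Theta(\sqrt A\,\ln^{(j)}\sqrt A))$, as long as the $j$-fold logarithm is at least 1. Finally, we decide whether there is a bicluster of area at least $k$, or a biclique with at least $k$ edges, in time $34^{\sqrt k}$ times a polynomial. The recent subexponential algorithm for 3-SAT lowers this to $2^{o(\sqrt k)}$ times a polynomial.

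## 1 Introduction

Biclustering looks for a set of rows of a data matrix that behave alike on a set of columns. Lonardi, Szpankowski and Yang [11] study the version in which the rows must agree exactly and the area is to be maximized. They give one algorithm that samples columns and another that samples rows, and they analyze both for a solution implanted in a random background. Related sampling methods are due to Procopiuc *et al.* [16] and Mishra *et al.* [12].

Nothing is guaranteed in [11] for an arbitrary matrix. The objective function, however, carries information of its own. If no bicluster has area above $A$, then any $t$ rows agree on at most $A/t$ columns, and symmetrically. A sample of rows therefore makes the next sample of columns more accurate, which in turn helps the next sample of rows. We ask how much is gained by alternating, and what this implies for the number of biclusters.

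The known bounds on that number use other parameters. Prisner [15] shows that a bipartite graph on $N$ vertices has at most $2^{N/2}$ maximal bicliques, the complement of a perfect matching being extremal. Eppstein [5] gives a bound exponential in the arboricity. Chen *et al.* [3] enumerate in time exponential in the degeneracy, and hence in the square root of the total number of edges. For random matrices, Park and Szpankowski [14] study the size of the largest biclusters, and Bodini [2] determines the number of maximal bicliques. In terms of the optimal area, the best result we know is that of Feng *et al.* [6], who detect a biclique with $k$ edges in time $k^{O(\sqrt k)}$ times a polynomial. This corresponds to the easy count $A^{O(\sqrt A)}$ obtained by trying every possible shorter side.

We show that the true count is $2^{\Theta(\sqrt A)}$ and that each change of direction removes one more logarithm from the cost of the search. A tradeoff of the same shape occurs in the communication complexity of sparse set disjointness [17]. Counting solutions through the success probability of a sampler is in the spirit of Karger's bound on minimum cuts [7]. Confining a solution by a few of its elements goes back to Kleitman and Winston [8].

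Section 2 fixes the notation. Section 3 presents the search and the tradeoff between rounds and success probability. Section 4 counts maximal biclusters, and Section 5 gives deterministic algorithms. The three lower-bound constructions are in the Appendix.

## 2 Notations and problem definition

Let $X\in\Sigma^{n\times m}$, where $a=|\Sigma|\ge2$. Following [11], a column is *clean* for a set of rows if it holds the same symbol in all of them. A *bicluster* is a pair $(R,C)$ of nonempty sets of rows and columns such that every column of $C$ is clean for $R$. Its *area* is $|R||C|$ and its *width* is $\min(|R|,|C|)$. It is *maximal* if no other bicluster contains it, and it is a *square of side $t$* if $|R|=|C|=t$.

Throughout, $A$ is an integer upper bound on the areas of the biclusters of $X$. We write $H(p)=-p\ln p-(1-p)\ln(1-p)$ and $(r)_t=r(r-1)\cdots(r-t+1)$.

For a nonempty set $U$ of rows, let $\mathrm{col}(U)$ be the set of its clean columns. For $V\subseteq\mathrm{col}(U)$, let $\mathrm{row}(U,V)$ be the set of rows that agree with $U$ on $V$. These are the *candidate* columns and rows of $(U,V)$. They contain every bicluster that contains $(U,V)$. We have

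$$|\mathrm{col}(U)|\le \frac A{|U|},\qquad |\mathrm{row}(U,V)|\le \frac A{|V|}\ \ (V\neq\emptyset),\qquad m\le A,\qquad n\le aA. \tag{1}$$

The last inequality holds because some symbol occurs at least $n/a$ times in the first column.

The two *closures* of $(U,V)$ are

$$\big(\mathrm{row}(U,\mathrm{col}(U)),\ \mathrm{col}(U)\big)\quad\text{and}\quad\big(\mathrm{row}(U,V),\ \mathrm{col}(\mathrm{row}(U,V))\big).$$

Both contain $(U,V)$, and both are maximal biclusters when $V\ne\emptyset$. If a maximal bicluster $(R,C)$ contains $(U,V)$, and $U=R$ or $V=C$, then $(R,C)$ is one of the closures.

NUMBER OF BICLUSTERS problem
**Instance:** An alphabet size $a$ and an area bound $A$.
**Question:** Find the greatest possible number $M_a(A)$ of maximal biclusters, and the greatest possible number $M_a(A,w)$ of those with width $w$.

**Example 1** *Let $X$ be the $2s\times2s$ matrix with zeros on the diagonal and ones elsewhere, where $s\ge2$. Any $r\ge 2$ rows have $2s-r$ clean columns, so the largest area is $A=s^2$. Every nonempty proper subset of the rows is the row set of a maximal bicluster. There are $4^{\sqrt A}-2$ of them.*

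## 3 Randomized search

The search is shown in Figure 1. It starts from one row, the *anchor*, which plays the role of the seed point in [16]. Each *round* then draws a uniform sample from the current candidates on one side. The list of sides and sample sizes is the *schedule*.

```
PROJECTION(X, schedule)
1  U ← {a uniformly random row};  V ← ∅
2  for each (side, k) in the schedule do
3      if side = rows then add to U a random k-subset of row(U,V)
4                     else add to V a random k-subset of col(U)
5  return the two closures of (U,V)
```

Figure 1: A projection with several rounds. A run is abandoned if a round has fewer than $k$ candidates.

**Theorem 1** *Let $(R,C)$ be a maximal bicluster of width $w$, and let $1\le t\le w$. There is a schedule, depending only on $t$, $w$ and which side is shorter, that returns $(R,C)$ with probability at least*

$$\frac{e^{-2t}}{at}\left(\frac{wt}{eA}\right)^{w+t}.$$

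*For $t=w$ this is at least $e^{-4\sqrt A}/(aw)$.*

**Proof** Let $r=|R|$ and $c=|C|$. After the anchor, sample single columns and single rows alternately, $t$ columns and $t-1$ rows in all. Then sample $w-t$ elements on the shorter side.

The anchor lies in $R$ with probability $r/n$. Suppose that every sample so far was a new element of $(R,C)$. By (1), the $i$-th column is a new element of $C$ with probability at least $(c-i+1)i/A$. The row that follows it is a new element of $R$ with probability at least $(r-i)i/A$. The last round completes the shorter side with probability at least $(w-t)!\,(t/A)^{w-t}$, and then $(R,C)$ is returned. The product of these bounds is

$$\frac{(r)_t\,(c)_t\,(w-t)!\;t!\,(t-1)!\;t^{w-t}}{nA^{w+t-1}}.$$

Since $(w)_t\ge (w!)^{t/w}$, we have $(r)_t(c)_t(w-t)!\ge w!\,(w)_t\ge(w/e)^{w+t}$. Also $t!(t-1)!\ge(t/e)^{2t}/t$ and $A/n\ge1/a$. This gives the first bound. The second follows from $(e\sqrt A/w)^w\le e^{\sqrt A}$. □

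There are only polynomially many such schedules, so one can cycle through them. Over a fixed alphabet, $2^{O(\sqrt A)}$ runs therefore find a largest bicluster of any matrix with high probability.

These schedules change direction many times. The next result determines how many changes are needed. Put $\ell_0=\sqrt A$ and $\ell_i=\ln\ell_{i-1}$.

**Theorem 2** *Fix $a$. The following hold uniformly over all $j\ge1$ with $\ell_j\ge1$.*

*(i) Every maximal bicluster is returned with probability at least $\exp(-O(\sqrt A\,\ell_j))$ by a schedule of $j$ rounds. The schedule depends only on $A$, $j$, the width, and which side is shorter.*

*(ii) For every large perfect square $A$ there is a binary matrix with a unique largest bicluster, of area $A$, which no projection with $j$ rounds returns with probability above $\exp(-\Omega(\sqrt A\,\ell_j))$. This holds even if the anchor, the sides and the sample sizes are chosen with full knowledge of the matrix and of the earlier samples.*

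**Proof of (i)** Let $w$ be the width and $x=A/w^2$. Alternate the sides so that round $j$ is on the shorter side. Use sizes $k_i=\lceil w/\ell_i^2\rceil$ for $i<j$, and $k_j=w$. If the anchor and all samples lie in the bicluster, the last sample is its shorter side and the run succeeds.

By (1), round 1 has at most $aA$ candidates, and round $i>1$ has at most $A/k_{i-1}$. In both cases the number $K$ of candidates is at most $axw\ell_{i-1}^2$. The round stays in the bicluster with probability at least $\binom w{k_i}/\binom K{k_i}\ge(w/(eK))^{k_i}$. The success probability $p$ thus satisfies

$$\ln\frac1p\le\ln(aA)+\sum_{i=1}^jk_i\big(\ln(eax)+2\ell_i\big).$$

From $\ell_{i-1}\ge e\ell_i$ we get $\sum_i1/\ell_i<2$, $\sum_i\ell_i<2\ell_1$ and $j\le\ell_1$. Hence $\sum_i k_i\le3w+\ell_1$ and $\sum_i k_i\ell_i\le w\ell_j+2w+2\ell_1$. Since $w\ln(ex)\le2\sqrt A$, the right-hand side is $O(\sqrt A\,\ell_j)$. □

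Part (ii) is proved in the Appendix. The best exponent is thus of order $\sqrt A\ln A$ with one round and $\sqrt A\ln\ln A$ with two. To reach order $\sqrt A$, $\log^*A\pm O(1)$ rounds are necessary and sufficient.

The two algorithms of [11] sample in one direction only. The same matrix forces them to examine $A^{\Omega(\sqrt A)}$ subsets in order to succeed with constant probability, whatever their parameters. These lower bounds concern uniform sampling, and their constants are far too small to matter at practical sizes.

## 4 Extremal analysis

A run returns at most two biclusters, so Theorem 1 already gives $M_a(A)\le a\,2^{O(\sqrt A)}$. Counting squares directly gives a better base.

**Lemma 1** *Let $s=\lceil\sqrt A\rceil$ and $d_t=\binom{s+t}t\binom st$. There are at most $n\,d_td_{t-1}$ squares of side $t$, and at most $n\,34^s$ squares in all.*

**Proof** List the elements of a square in the order row, column, row, column, and so on. Each square of side $t$ has $t!^2$ such listings. There are $n$ choices for the first row. By (1), the number of choices for the $i$-th column, and also for the $(i+1)$-st row, is at most

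$$\frac Ai-(i-1)\le\frac{(s+i)(s-i+1)}i.$$

The product of the right-hand side over $i\le t$ is $t!\,d_t$, which proves the first claim. For $z=1/\sqrt2$,

$$\sum_{t=0}^sd_t\le\sum_{t=0}^s\binom st\frac{(1+z)^{s+t}}{z^t}=\Big(2z+3+\frac1z\Big)^s=(3+2\sqrt2)^s.$$

The second claim follows because $(3+2\sqrt2)^2<34$. □

**Theorem 3** *For every $a\ge2$ and every $A$, we have $M_a(A)\le2aA\cdot34^{\lceil\sqrt A\rceil}$. For all sufficiently large $A$, we have $M_a(A)\ge6^{\sqrt A}$.*

The upper bound follows from Lemma 1 and (1), since a maximal bicluster of width $w$ is a closure of any square of side $w$ inside it. The lower bound shows that Example 1 is exponentially far from extremal. The matrices that beat it have about 140 randomly placed zeros in each row. We do not determine the exact base in Theorem 3. For narrow biclusters we do obtain the exact constant.

**Theorem 4** *Fix $a\ge2$ and let $x=A/w^2$. If $x\to\infty$ and $w/\ln x\to\infty$, then*

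$$M_a(A,w)=\big((e^2+o(1))\,x\ln x\big)^w.$$

**Proof of the upper bound** Apply Theorem 1 with $t=\lceil w/\ln x\rceil$, so that $eA/(wt)\le ex\ln x$. Two schedules cover all maximal biclusters of width $w$, and each run returns at most two. Hence

$$M_a(A,w)\le4at\,e^{2t}(ex\ln x)^{t}\cdot(ex\ln x)^w.$$

Since $t=(1+o(1))w/\ln x$, the factor $4at\,e^{2t}(ex\ln x)^{t}$ equals $e^{(1+o(1))w}$. □

The lower bounds of both theorems are proved in the Appendix. In the range of Theorem 4, the alternating projection is optimal among all procedures that return a bounded number of biclusters. None can guarantee every maximal bicluster of width $w$ a probability that is larger by more than a factor $e^{o(w)}$.

## 5 Implementation

The search can be made deterministic. The *parent* of a square of side at least 2 is obtained by deleting its last row and last column. This arranges the squares in a forest, which can be traversed depth first in polynomial space and polynomial time per square. Reporting the closures of each square lists all maximal biclusters, possibly with repetitions. By Lemma 1 this takes time $34^{\sqrt A}(nm)^{O(1)}$, and $A$ need not be known.

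To decide only whether a given area is attained, we can stop at a small depth and pass the candidates to a satisfiability algorithm. Koana *et al.* [9] combine containers with such algorithms for other problems. We use the following result of OpenAI [13], in the form recorded in [10, Section 4.2]:

> The satisfiability of a 3-CNF formula $F$ with $v$ variables can be decided deterministically in time $|F|^{O(1)}\,2^{O(v(\log\log v)^2/\sqrt{\log v})}$.

Only part (ii) below depends on it.

**Theorem 5** *Over any alphabet, the existence of a bicluster of area at least $k$ can be decided deterministically in time*

*(i) $34^{\sqrt k}(nm)^{O(1)}$, using polynomial space;*

*(ii) $2^{O(\sqrt k(\log\log k)^2/(\log k)^{1/4})}(nm)^{O(1)}$.*

*The same holds for a biclique with at least $k$ edges in a bipartite graph with parts of sizes $n$ and $m$.*

**Proof** If the answer is no, Lemma 1 applies with $A=k$ and $s=\lceil\sqrt k\rceil$. For (i), traverse the forest. Answer yes as soon as a closure has area at least $k$, or more than $n\,34^s$ squares have been met. If the traversal ends first, answer no.

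For (ii), we may assume that $k$ is large. Let $t=\lceil\sqrt k/(\log k)^{1/4}\rceil$. We have $d_i\le(2e^2s^2/i^2)^i$, and this bound increases for $i\le s$. A no-instance therefore has at most

$$B=nt\,(2e^2s^2/t^2)^{2t}=n\,2^{O(\sqrt k\log\log k/(\log k)^{1/4})}$$

squares of side at most $t$. Traverse these squares, answering yes if there are more than $B$ or if a closure has area at least $k$.

Otherwise, every maximal bicluster of width at most $t$ has been seen. Moreover, each square $(U,V)$ of side $t$ has fewer than $k/t$ candidates on each side. Every wider bicluster contains such a square.

For each square of side $t$, introduce one variable per candidate. Add a clause forbidding row $i$ together with column $j$ whenever $X_{[i,j]}$ differs from the symbol of $U$ in column $j$. A circuit of size $O(k/t)$ counts the selected rows and columns and tests whether the product is at least $k$. With one variable per gate we obtain a 3-CNF formula on $O(\sqrt k(\log k)^{1/4})$ variables. The answer is yes exactly when one of these formulas is satisfiable, and the quoted result gives the running time.

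For bicliques, let $\mathrm{row}$ and $\mathrm{col}$ denote common neighborhoods. Lemma 1 and this proof use only the first two inequalities of (1), which remain valid. □

In both cases a witness can be found by deleting rows and columns for as long as the answer stays yes.

# Appendix

## Proofs

### Proof of Theorem 2(ii)

*The matrix.* Let $s=\sqrt A$ be large. Start from an $s\times s$ *core* of ones. A *level* is an integer $i\ge24$ with $4^i\le s^{1/4}$. For each level $i$, add $2^is$ *outer* columns. Each has zeros in a uniformly random set of $4^i$ core rows and ones in the other core rows. Add outer rows in the same way. The number $N$ of outer columns, which is also the number of outer rows, lies between $s^{9/8}/2$ and $2s^{9/8}$. Fill the outer $N\times N$ block with fair bits. All choices are independent.

With probability tending to 1, the matrix and its transpose have the following properties.

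- (a) If $v$ outer columns are all ones on a set of $t$ core rows, then $tv\le s(s-t)/4$.
- (b) For each level $i$ and each set of at most $s/(2\cdot4^i)$ core rows, at least $2^is/4$ outer columns are all ones on that set.
- (c) Every core column has at most $\sqrt s$ zeros.
- (d) Every bicluster of the outer block has width less than $h=\lceil3\log_2N\rceil$.

We use the Chernoff bound $\Pr\{Y\ge v_0\}\le(e\mu/v_0)^{v_0}$ for a sum $Y$ of independent indicators with mean $\mu$.

In (a), the cases $t=0$ and $t=s$ are clear. Otherwise fix the set and put $u=s-t$, $y=u/s$ and $v_0=u/(4(1-y))$. The expected number of all-one outer columns is $\mu\le s\sum_i2^iy^{4^i}$. Since $(1-y)y^k\le1/(k+1)$,

$$\frac{e\mu}{v_0}\le4e\,y^8\sum_i2^i(1-y)y^{4^i-9}\le8e\,y^8\sum_{i\ge24}2^{-i}\le\Big(\frac ye\Big)^8.$$

As $v_0\ge u/4$, the set violates (a) with probability at most $(y/e)^{2u}$. There are at most $(e/y)^u$ such sets. The total failure probability is at most $\sum_{u<s}(u/(es))^u=O(1/s)$.

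In (b), each column of level $i$ is all ones on the set with probability at least $1/2$. The failure probability is therefore at most $\exp(-2^is/16)\le e^{-s}$, and there are at most $2^s$ sets and $O(\log s)$ levels. In (c), the mean number of zeros is $\sum_i8^i\le2s^{3/8}$, and the Chernoff bound applies. Finally, (d) fails with probability at most $N^{2h}2^{-h(h-1)}=o(1)$. Fix a matrix with all these properties.

*The core is the unique largest bicluster.* Take a bicluster of area at least $s^2$. Let it have $r_0$ core rows, $r_1$ outer rows, $c_0$ core columns and $c_1$ outer columns. It has at least $s^2/(s+N)>\sqrt s$ rows, so by (c) its core columns read 1. By (a) for the transpose,

$$c_0r_1\le s(s-c_0)/4.$$

If $r_0>s^{1/4}$, its outer columns also read 1, and (a) gives

$$r_0c_1\le s(s-r_0)/4.$$

If $r_0\le s^{1/4}$, the same inequality holds because $r_0c_1\le2s^{11/8}$.

Let $\delta=1-\min(r_0,c_0)/s$. Then $\max(r_1,c_1)\le2\delta N$. This is trivial for $\delta\ge1/2$, and for $\delta<1/2$ it follows from the two displayed inequalities. By (d), $r_1c_1\le2h\delta N\le\delta s^2/4$. The area is thus at most

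$$(1-\delta)s^2+\delta s^2/2+\delta s^2/4=(1-\delta/4)s^2.$$

Hence $\delta=0$ and $r_1=c_1=0$.

*Small samples leave many false candidates.* Let $\gamma=2^{-49}$ and $1\le\tau\le\gamma s$. Suppose that $(U,V)$ lies in the core and $|U|,|V|\le\tau$. The largest level $i$ with $4^i\le s/(2\tau)$ satisfies

$$4^{i+1}>\min\big(s/(2\tau),\,s^{1/4}\big)\ge(s/\tau)^{1/4}.$$

By (b), each side has at least $s(s/\tau)^{1/8}/8\ge s(s/\tau)^{1/16}$ outer candidates. Consequently neither closure of $(U,V)$ is the core. Moreover, a further round of size $k$ stays in the core with probability at most $(\tau/s)^{k/16}$.

*The rounds.* Let $k_1,\dots,k_j$ be the sample sizes, and put $T_i=1+k_1+\dots+k_i$. Define $\tau_0=1$ and $\tau_i=\gamma s\,\ell_j/\ell_i$. For large $s$ and $1\le i\le j$,

$$\tau_{i-1}\le\tau_i/2\qquad\text{and}\qquad\ln(s/\tau_{i-1})\ge\ell_i/2.$$

For $i=1$ both are immediate. For $i\ge2$ they follow from $\ell_{i-1}\ge e\ell_i$ and $s/\tau_{i-1}\ge\ell_{i-1}/\ell_i\ge\sqrt{\ell_{i-1}}$.

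A successful run never leaves the core and has $T_j>\gamma s=\tau_j$. Consider the first round $i$ with $T_i>\tau_i$. It starts with $|U|,|V|\le\tau_{i-1}$, and its size exceeds $\tau_i/2$. Whatever the history, such a round stays in the core with probability at most

$$\exp(-\tau_i\ell_i/64)=\exp(-\gamma s\ell_j/64).$$

A union bound over the $j\le\ln s$ values of $i$ proves (ii). □

For the algorithms of [11], each examined subset is a uniformly random set of rows or columns of its size. By the argument above, it can yield the core only if it lies in the core and has more than $\gamma s$ elements. This has probability at most $(s/N)^{\gamma s}=A^{-\Omega(\sqrt A)}$, which proves the claim made after Theorem 2.

### Proof of the lower bound in Theorem 3

Let $N$ be a large multiple of 30, and put $b=N/30$ and $q=140/N$. Let $X$ be a binary $N\times N$ matrix whose entries are independently 0 with probability $q$.

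For $|R|=|C|=b$, let $\mathcal E(R,C)$ be the event that $R\times C$ is all ones, every other row has a zero in $C$, and every other column has a zero in $R$. Let $Z$ count the pairs for which this holds. Distinct pairs give distinct maximal biclusters $(R,\mathrm{col}(R))$. As in [4],

$$\mathbf E Z=\binom Nb^2(1-q)^{b^2}\big(1-(1-q)^b\big)^{2(N-b)}.$$

Therefore

$$\frac{\ln\mathbf EZ}N\to2H\Big(\frac1{30}\Big)-\frac7{45}+\frac{29}{15}\ln\big(1-e^{-14/3}\big)=0.11846\ldots$$

Reweight the distribution of $X$ by $Z/\mathbf EZ$, as in the planting method of [1]. Under the new distribution, $Z\ge\mathbf EZ/2$ with probability at least $1/2$. An event that is invariant under permutations of rows and columns has the same probability under the new distribution as under conditioning on one fixed $\mathcal E=\mathcal E(R,C)$. We show that, given $\mathcal E$, a bicluster of area at least

$$A_0=0.61\,N^2/140$$

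exists with probability $o(1)$.

Such a bicluster has at least $A_0/N$ rows. Some column has that many zeros with unconditional probability at most $N2^Nq^{A_0/N}=e^{-\omega(N)}$, whereas $\Pr\{\mathcal E\}=e^{-O(N)}$. It therefore suffices to consider all-one submatrices.

The existence of a large all-one submatrix is an increasing event, and the conditions on zeros in $\mathcal E$ are decreasing. By the Harris inequality, dropping those conditions can only raise its probability. We may thus assume that $R\times C$ is all ones and that the other entries have their original independent distribution.

A submatrix of area at least $A_0$ contains one of area at least $A_0$ and width $\rho\le\lceil\sqrt{A_0}\rceil$. By symmetry, let its shorter side be a set $S$ of rows. Put $u=q\rho$, so that $u\le9.3$, and put $\sigma=|S\cap R|$. Let $K$ be the number of columns that are all ones on $S$. A column is counted with probability at most $e^{-u+q\sigma}$ if it lies in $C$, and at most $e^{-u}$ otherwise.

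The function $g(v)=\ln\big(1+(e^{u/2}-1)e^{v-u}\big)$ is convex on $[0,u]$. It has $g(u)=u/2$ and

$$g(0)=\varphi(u):=\ln(1+e^{-u/2}-e^{-u})\ge0.$$

Hence $g(v)\le\varphi(u)+v/2$, and

$$\ln\mathbf E\,e^{uK/2}\le N\varphi(u)+bq\sigma/2=N\varphi(u)+7\sigma/3.$$

By Maclaurin's inequality for elementary symmetric functions,

$$\sum_{|S|=\rho}e^{7|S\cap R|/3}\le\binom N\rho\Big(1+\frac{e^{7/3}-1}{30}\Big)^\rho\le e^{N\psi(u)},\qquad\psi(u):=H\Big(\frac u{140}\Big)+\frac{0.271\,u}{140}.$$

The inequality $\rho K\ge A_0$ means $uK/2\ge0.305N$. By Markov's inequality, it holds for some $S$ of size $\rho$ with probability at most $\exp\big(N(\varphi(u)+\psi(u)-0.305)\big)$.

The function $\psi$ increases on $[0,9.3]$. The function $\varphi$ has its maximum $\ln(5/4)$ at $u=\ln4$ and decreases afterwards. Evaluating at these points and at the endpoints gives Table 1.

| range of $u$ | bound on $\varphi$ | bound on $\psi$ | sum |
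|---|---|---|---|
| $[0,2]$ | 0.2232 | 0.0788 | 0.3020 |
| $[2,2.5]$ | 0.2091 | 0.0945 | 0.3036 |
| $[2.5,3.2]$ | 0.1861 | 0.1152 | 0.3013 |
| $[3.2,4.5]$ | 0.1495 | 0.1509 | 0.3004 |
| $[4.5,7]$ | 0.0902 | 0.2121 | 0.3023 |
| $[7,9.3]$ | 0.0289 | 0.2624 | 0.2913 |

Table 1: Upper bounds showing that $\varphi+\psi<0.304$ on $[0,9.3]$.

Summing over $\rho$ and over both sides gives probability $o(1)$. Hence for large $N$ some matrix has all areas below $A_0$ and at least $e^{0.1184N}$ maximal biclusters.

Given $A$, take the largest multiple $N$ of 30 with $A_0\le A$. Then $N\ge15.149\sqrt A-30$, and $0.1184\cdot15.149>1.793>\ln6$. □

### Proof of the lower bound in Theorem 4

Fix $0<\epsilon<1/4$ and put

$$\theta=(1-\epsilon)\ln x,\qquad q=\theta/w,\qquad N=\lfloor(1-2\epsilon)eqA\rfloor\sim(1-2\epsilon)e\theta xw.$$

The hypotheses give $q\to0$, $w\le\sqrt A=o(N)$, and eventually $N<A$. Let $X$ be a binary $N\times N$ matrix whose entries are independently 0 with probability $q$.

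We first bound the areas. A bicluster of area at least $A$ contains one of area at least $A$ whose width $\rho$ satisfies $2\le\rho\le\lceil\sqrt A\rceil$. Either fix $\rho$ rows and let $K$ count their clean columns, or fix $\rho$ columns and a string and let $K$ count the rows that read it. Put $u=q\rho$. In both cases $K$ is binomial with success probability at most $e^{-u}+q^\rho$.

We have $(e^{\epsilon u}-1)e^{-u}\le\epsilon ue^{-(1-\epsilon)u}\le\epsilon/((1-\epsilon)e)$ and $e^{\epsilon u}q^\rho\le4q^2$. Hence

$$\ln\mathbf E\,e^{\epsilon uK}\le N\Big(\frac\epsilon{(1-\epsilon)e}+4q^2\Big).$$

If $\rho K\ge A$, then $\epsilon uK\ge\epsilon qA\ge\epsilon N/((1-2\epsilon)e)$. By Markov's inequality, this has probability at most $\exp(-(\epsilon^2/e-4q^2)N)$. Since $\rho=o(N)$, there are $e^{o(N)}$ choices of rows, columns and strings. So a bicluster of area at least $A$ exists with probability $e^{-\Omega(N)}$.

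Now fix a set $R$ of $w$ rows. The number of columns that are all ones on $R$ is binomial with mean $N(1-q)^w=wx^{\epsilon+o(1)}$. With probability at least $1/2$, there are at least $wx^{\epsilon/2}$ of them. Condition on the rows of $R$ and suppose that this happens. Each other row is all ones on these columns independently, with probability at most $\exp(-\theta x^{\epsilon/2})=o(w/N)$. With probability $e^{-o(w)}$ no other row is, and then $(R,\mathrm{col}(R))$ is a maximal bicluster of width $w$.

Count such sets $R$, replacing the count by zero when some area reaches $A$. The expectation of this quantity is at least

$$\binom Nw\big(e^{-o(w)}-e^{-\Omega(N)}\big)=\Big((1-o(1))\frac{eN}w\Big)^w=\Big((1-o(1))(1-2\epsilon)(1-\epsilon)\,e^2x\ln x\Big)^w.$$

Some matrix attains at least this value. Since $\epsilon$ is arbitrary, the theorem follows. □
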